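# Bounded-Memory Warm Starts for Federated Learning under Device Arrival and Departure: Competitive Analysis of Model Averaging with Distance-Based Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When devices join and leave a federated learning (FL) system, the server can start each session from a weighted average of earlier global models, but it cannot keep them all. We study how many it needs. In our setting, the $S\ge2$ sessions end in an arbitrary sequence of models that is fixed in advance. A session costs the Euclidean distance from its final model to the best convex combination of the stored models, and finding the weights is not charged. The benchmark knows the future, keeps $h$ models, and restarts from one of them. With $H\ge4h$ slots, a simple randomized eviction rule has competitive ratio $1+O(\eta^{2/3}+\eta)$, where $\eta=(h/H)\sqrt{\min\{H,\ln S\}}$. We prove a matching lower bound when $H\le2^h$, $S\ge H^4$, and the dimension is at least $S$. Hence, for $\gamma\le1$, $O(h^2/\gamma^3)$ stored models come within a factor $1+\gamma$ of the benchmark for every horizon and dimension, and this is optimal whenever $h^2/\gamma^3\le2^h$. We also show that $O(h^2)$ models give a constant ratio for every concave cost of distance. Finally, for costs given by a general norm, horizon-independent storage can achieve a ratio independent of $h$ if and only if the space is superreflexive.

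## I. Introduction

In wireless FL, the set of devices attached to a server changes over time, and the training objective changes with it. Chang et al. [1] divide training into sessions, each with its own device population. They start a new session from a weighted average of the final models of earlier sessions, and they report large savings in rounds and energy.

Their server saves a model after every session, so its storage grows without bound. They suggest keeping only recent models or only diverse ones, and give no guarantee for either. The difficulty is that the server must discard a model before it knows whether the corresponding devices will return.

**Illustrative Example:** A base station serves residents at night, commuters in the morning, and an occasional stadium crowd. Each population also drifts. Keeping recent models loses the stadium model. Keeping diverse models wastes slots on crowds that never return. Drift adds a further problem: the final models trace a long path, and returning devices may need any point on it.

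**Question:** *Can a server with fixed storage and no knowledge of future arrivals re-converge, over an unlimited number of sessions, almost as cheaply as a server that knows which models to keep?*

**Difference from Caching:** A cached page is either the requested page or useless. A stored model is also useful for nearby objectives, and several stored models can be averaged into a new one. Averaging turns out to decide the question.

### Summary of Contributions

All results concern the model of Section III-A. The session models are fixed in advance, the cost depends on distance, choosing the weights is free, and the benchmark restarts from one of its $h$ models.

- **An eviction rule with horizon-independent storage.** The server discards a model with probability inversely proportional to its distance from the convex hull of the others. For Euclidean distance cost and $\gamma\le1$, $648h^2/\gamma^3$ slots give ratio $1+\gamma$ (Theorem 1 and Corollary 1).
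- **A matching lower bound.** For $4h\le H\le2^h$, $S\ge H^4$, and dimension at least $S$, the excess of the optimal ratio over one is $\Theta(\eta^{2/3}+\eta)$. The bound covers randomized servers that store arbitrary convex combinations (Theorem 2).
- **All concave costs.** A kernel version of the rule loses only a factor $\sqrt6$ (Theorem 3). This gives bounds on actual training rounds for strongly convex FL (Section V).
- **A characterization.** For norm costs, a constant ratio with horizon-independent storage is possible exactly in superreflexive spaces. Without averaging it is impossible even on the real line (Theorem 4).

## II. Related Works

Ruan et al. [2] study FL with flexible participation. Chang et al. [1] bound the average gradient norm across sessions, taking each session's initialization as given. Neither work analyzes which models to retain.

Measuring a warm start by its distance to the solution is standard for algorithms with predictions [3], [4]. The closest work is by Srinivas and Blum [5]. They run a solver from many earlier solutions in parallel and obtain ratios $O(h^2)$ and $O(h^4\ln^2h)$ against $h$ moving predictions. They charge for parallel runs and do not limit storage, while we limit storage and do not charge for choosing the start, so the ratios are not directly comparable. Our benchmark can simulate $h$ predictions that move from the initial model at no more than twice their cost, by keeping the last solution each one served. It can also branch for free. Pan et al. [6] bound the number of precomputed solutions needed for a parametric family. Their library is static, and its size depends exponentially on the parameter dimension.

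Comparing a larger online memory with a smaller clairvoyant one is due to Sleator and Tarjan [7]. Eviction with probability inversely proportional to a cost is the Harmonic rule of Raghavan and Snir [8], which we apply with a new cost. Similarity caching [9], [10] serves a request by a single nearby item. For the $k$-server problem on general metrics, no number of extra servers yields a constant ratio [11].

Our analysis uses the quadratic saving from shortcutting a polygon, which underlies Jones's traveling salesman theorem [12]. It also uses Schoenberg's embeddings [13] and the structure theory of superreflexive spaces [14], [15]. Theorem 4 is in the spirit of Bourgain's metric characterization of these spaces [16].

## III. System Model and Theoretical Analysis

### A. System Model

In session $s\in\{1,\dots,S\}$, the devices present define a global loss $F^{(s)}$. Models lie in a normed space $X$, which is Euclidean $\mathbb R^M$ unless stated otherwise. The initial model is $w_0$.

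**Assumption 1 (Session Models).** Session $s$ ends with a model $w_s$ that does not depend on the server's choices. The sequence $w_1,\dots,w_S$ is arbitrary but fixed in advance.

This holds, for example, if the device schedule is fixed in advance and each session runs to the unique minimizer of $F^{(s)}$.

**Assumption 2 (Re-convergence Cost).** Starting session $s$ from $x$ costs $\phi(\|x-w_s\|)$, where $\phi$ is continuous, concave and nondecreasing, and $\phi(0)=0$. We call $\phi(r)=r$ the *linear cost*.

An *averaging server* has a library $\mathcal L_s$ of $H$ vectors, all initially equal to $w_0$. In session $s$ it pays
$$a_s=\phi\big(\operatorname{dist}(w_s,\operatorname{conv}\mathcal L_{s-1})\big).$$
It then chooses the $H$ vectors of $\mathcal L_s$ from $\operatorname{conv}(\mathcal L_{s-1}\cup\{w_s\})$, using only the past and its own randomness. We write $\mathrm{ALG}=\sum_sa_s$.

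The *benchmark* knows the whole sequence. It has $h$ slots $u_1,\dots,u_h$, all initially equal to $w_0$. In session $s$ it pays $o_s=\min_i\phi(\|u_i-w_s\|)$, and it may then overwrite any of its slots with $w_s$. Its least total cost is $\mathrm{OPT}$.

A server has *ratio* $\rho$ if $\mathbb E\,\mathrm{ALG}\le\rho\,\mathrm{OPT}$ for every sequence.

### B. Theoretical Analysis

The upper bounds are achieved by Algorithm 1 in Section IV. Throughout, let
$$\Lambda=\min\{H+h,\ \ln(2eS)\}.$$

**Theorem 1 (Upper Bound).** *For linear cost in any Hilbert space and $H\ge2h$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{ALG}\le\big(1+\theta^{2/3}+\theta\big)\,\mathrm{OPT},\qquad\theta=\frac{4h\sqrt\Lambda}{H+1-2h}.\tag{1}$$

*Proof.* The full proof is in Appendix A. It has three steps.

*Step 1.* Each eviction has a level $\delta_s$. In expectation, it increases the distance from any fixed point to the library's hull by at most $\delta_s$.

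*Step 2.* Consider a closed tour through the vectors held by both servers. Its weight grows only in proportion to what the benchmark pays, and most evictions reduce it. This bounds $h\,\mathbb E\sum_s\delta_s$ by $\theta\,\mathrm{OPT}$.

*Step 3.* Whenever the online server pays more than the benchmark, adding $w_s$ moves its hull toward the slot that the benchmark used. The trade-off between these two amounts gives the exponent $2/3$. ∎

**Theorem 2 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Suppose $4h\le H\le2^h$, $S\ge H^4$ and $M\ge S$. For linear cost in $\mathbb R^M$, every randomized averaging server has ratio at least*
$$1+c\big(\eta^{2/3}+\eta\big),\qquad\eta=\frac hH\sqrt{\min\{H,\ln S\}}.$$

The proof is in Appendix B. For $H\ge4h$ and $S\ge2$ we have $\theta=\Theta(\eta)$. The two theorems therefore determine the excess over one up to a constant factor.

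**Corollary 1 (Required Storage).** *Let $0<\gamma\le1$, and consider linear Euclidean cost. For ratio $1+\gamma$ at all horizons and dimensions, $H\ge648h^2/\gamma^3$ is sufficient and $H=\Omega(\min\{h^2/\gamma^3,2^h\})$ is necessary.*

*Proof.* For such $H$ we have $\theta\le9h/\sqrt H\le(\gamma/2)^{3/2}$, which gives sufficiency.

For necessity we may assume $h\ge4$ and $H\le2^h$. A server with $H'=\max\{H,4h\}$ slots can simulate one with $H$ slots. Theorem 2 with large $S$ then gives $H'\ge c^3h^2/\gamma^3$. If $H'=H$, we are done. If $H'=4h$, then $h$ and $1/\gamma$ are bounded by constants and the claim is trivial. ∎

At the other end of the range, $H=4h$ slots give optimal ratio $\Theta(\sqrt h)$ over unbounded horizons and dimensions.

**Theorem 3 (Concave Costs).** *Let $\phi$ satisfy Assumption 2, let $X$ be Euclidean, and let $H\ge2h$. Run Algorithm 1 with distances computed in a Hilbert space determined by $\phi$. Its ratio for the cost $\phi$ is at most $\sqrt6\,(1+\theta^{2/3}+\theta)$.*

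The proof is in Appendix C. In particular, $O(h^2)$ slots give ratio 3 for every such cost.

A norm has *convexity of power type* $q\ge2$ with constant $c_q>0$ if
$$\|(x+y)/2\|\le1-c_q\|x-y\|^q\quad\text{for all unit vectors }x,y.\tag{2}$$
Hilbert norms satisfy (2) with $q=2$ and $c_q=1/8$. A Banach space is *superreflexive* if and only if it has an equivalent norm satisfying (2) for some $q$ [15].

**Theorem 4 (Role of the Geometry).** *Consider linear cost in a Banach space $X$.*

*(a) Under (2), Algorithm 1 with $H\ge2h$ has ratio at most*
$$2+\frac{4(2c_q)^{-1/q}\,h\,\Lambda^{1-1/q}}{H+1-2h}.$$

*(b) If $X$ is not superreflexive, then for every $h\ge2$ and every $H$ there is a horizon at which every randomized averaging server has ratio $\Omega(h)$. The implied constant is absolute. The same holds for $X=\mathbb R$ if the server must start from a single stored vector.*

*Consequently, $X$ is superreflexive if and only if there is a constant $C$ such that, for every $h$, some finite $H$ achieves ratio $C$ at all horizons.*

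Part (a) is proved in Appendix A and part (b) in Appendix D. The last assertion follows from (b) and from (a) applied in an equivalent norm.

**Remark 1 (Scope).** The theorems do not charge either server for identifying its best start. Section V discusses that step. The lower bounds concern servers whose warm starts are convex combinations of stored vectors, as in [1].

**Remark 2 (Choice of Benchmark).** If the benchmark could also average, no averaging server would have a finite ratio over unbounded horizons, even for $h=3$.

To see this, let $w_0=0$ and present $6H$ orthonormal models. Choose three of them at random, and draw all later models uniformly from the circle inscribed in their triangle. A benchmark that keeps these three pays nothing further.

The triangle is a face of the hull of all models. With probability at least $1/2$, it contains no vector held by the online server after session $6H$. In that event, all later libraries lie in a fixed compact convex set that meets the face only in the inscribed disk. Each such library covers only finitely many points of the circle. By compactness, the expected cost per session stays bounded away from zero.

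**Design Implications:** A stored model should be valued by how poorly the other stored models can reproduce it through averaging. Even valuable models must occasionally be discarded, because their devices may never return.

## IV. Randomized Model Retention

**Algorithm 1: Harmonic Retention by Distance to the Hull**

Initialize the library with $H$ copies of $w_0$. In each session $s$:

1. **Initial model.** Start from the best convex combination of the library.
2. **Training.** Run the underlying FL method to obtain $w_s$.
3. **Scoring.** Let $v_0,\dots,v_H$ be the *candidates*, namely the library together with $w_s$. Compute $r_i=\operatorname{dist}(v_i,\operatorname{conv}\{v_j:j\ne i\})$.
4. **Eviction.** If some $r_i=0$, discard one such $v_i$ and set $\delta_s=0$. Otherwise set $\delta_s=(\sum_i1/r_i)^{-1}$ and discard one candidate, choosing $v_i$ with probability $\delta_s/r_i$.

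The rule stores only actual session models. It keeps no counters and does not use $h$ or $S$.

**Comparison with Recency and Diversity:** Natural versions of both suggestions in [1] have unbounded ratio for linear cost, already with $h=2$.

- Keeping the last $H$ models fails on alternating runs of $H$ copies of two distinct models.
- Always discarding the candidate with the least $r_i$ fails on $10e_1,\dots,10e_{H-1}$ followed by an alternation of $e_H$ and $w_0=0$, where the $e_i$ are orthonormal. This rule never keeps both alternating models.

## V. Cost Analysis of Algorithm 1

**Storage and Computation.** The server holds $H$ models between sessions. For linear Euclidean cost, updating their Gram matrix takes $O(HM)$ operations. Scoring then requires $H+1$ convex quadratic programs in $H$ variables. Eviction uses no communication.

**Choosing the Weights.** Suppose each $F^{(s)}$ is $\mu$-strongly convex and $\beta$-smooth with minimizer $w_s$, and let $\kappa=\beta/\mu$. The point of least loss in the hull is at most $\sqrt\kappa$ times as far from $w_s$ as the nearest point. Finding it requires broadcasting the library and solving an $H$-dimensional convex problem, in which each device uploads $H$ scalars per step.

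The pseudo-gradients of [1] can replace this step when the local losses are quadratic with a common Hessian $\Sigma$. With full participation, $m$ full-batch steps of size $\alpha\le1/\beta$ from the pilot model give
$$G_s=(I-(I-\alpha\Sigma)^m)(w_s-w_{\rm Pilot}).$$
This matrix has condition number at most $\kappa$. Convex weights that minimize $\|G_s-\sum_z\lambda_zG_z\|$ over the stored sessions $z$ therefore achieve the least distance up to a factor $\kappa$.

**Training Rounds.** For $F^{(s)}(w)=\frac12\|w-w_s\|^2$, unit gradient steps clipped to length $B$ take exactly $\lceil r/B\rceil$ rounds from distance $r$. Every sequence of models arises from cohorts of devices with such losses. After scaling, Theorem 2 is thus a lower bound on actual rounds for this method.

For general strongly convex losses, let each round be a full-participation gradient step of size $1/(2\beta)$, clipped to length $B\in[\epsilon/2,\infty]$. Count the rounds needed to come within distance $\epsilon$ of $w_s$. Let $T^*$ be the least total count achievable by the benchmark.

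**Corollary 2.** *In this setting, with $H\ge2h$, the rule of Theorem 3 with least-loss warm starts uses at most*
$$2\sqrt6\,\kappa^{3/2}(1+\theta^{2/3}+\theta)(T^*+S)$$
*training rounds in expectation, excluding the choice of weights.*

*Proof.* Put $\psi(r)=\min\{r/2,B\}$ and $\phi(r)=\int_0^rdx/\psi(\max\{x,\epsilon\})$. This $\phi$ satisfies Assumption 2, and $\phi(\epsilon)=2$.

A step from distance $r>\epsilon$ has length at most $\psi(r)$. Its effective step size is $\alpha\ge\min\{1/(2\beta),B/(\beta r)\}$, so it reduces the distance by at least $\alpha\mu r\ge\psi(r)/\kappa$. It therefore reduces $\phi$ by an amount between $1/\kappa$ and 2.

The round count from distance $r$ thus lies between $\phi(r)/2-1$ and $\kappa\phi(r)$. Apply Theorem 3 and $\phi(\sqrt\kappa\,r)\le\sqrt\kappa\,\phi(r)$. ∎

## VI. Conclusion

For Euclidean distance cost, averaging lets a server with fixed storage come arbitrarily close to a clairvoyant checkpointing server at every horizon. One eviction rule attains the optimal order of excess cost throughout the range of Theorem 2. It remains open to determine the exact order for $H>2^h$, and to match these bounds deterministically. It is also open whether signed weights allow horizon-independent storage against a benchmark that averages.

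## Appendix A. Proofs of Theorems 1 and 4(a)

Fix a sequence and an optimal benchmark, and write $P=\mathrm{OPT}$. Each $w_s$ is at distance $o_s$ from an earlier model, so all models are within distance $P$ of one another. We may assume $P>0$.

We divide each session into three moves. First $w_s$ joins the candidates, then the benchmark overwrites slots, and then the server evicts.

Let $K=\sqrt\Lambda$ in a Hilbert space, and let $K=(2c_q)^{-1/q}\Lambda^{1-1/q}$ for a general norm satisfying (2).

**Lemma 1 (Shortcuts).** *For points $x,v,y$, let $\ell_1=\|v-x\|$, $\ell_2=\|y-v\|$ and $t=\operatorname{dist}(v,[x,y])$. Then*
$$\ell_1+\ell_2-\|y-x\|+\frac{\min\{\ell_1,\ell_2\}}\Lambda\ge\frac tK.$$

*Proof.* By symmetry, assume $\ell_1\ge\ell_2$. The case $\ell_2=0$ is trivial. Otherwise write $v-x=\ell_1z_1$ and $y-v=\ell_2z_2$ with unit vectors $z_1,z_2$.

The point $x+\frac{\ell_1}{\ell_1+\ell_2}(y-x)$ is at distance $\frac{\ell_1\ell_2}{\ell_1+\ell_2}\|z_1-z_2\|$ from $v$. Hence $\|z_1-z_2\|\ge t/\ell_2$. By (2),
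$$\|y-x\|\le\ell_1-\ell_2+\ell_2\|z_1+z_2\|\le\ell_1+\ell_2-2c_qt^q/\ell_2^{q-1}.$$
The left side of the lemma is therefore at least $2c_qt^q/\ell_2^{q-1}+\ell_2/\Lambda$.

In a Hilbert space this equals $t^2/(4\ell_2)+\ell_2/\Lambda\ge t/\sqrt\Lambda$. In general, the sum is at least the geometric mean of its two terms with weights $1/q$ and $1-1/q$, which is $t/K$. ∎

**Lemma 2 (Eviction Levels).** $\displaystyle\mathbb E\sum_s\delta_s\le\frac{4KP}{H+1-2h}$.

*Proof.* A tour is a cyclic ordering of an indexed family of points, with repetitions allowed. Give a tour with edge lengths $\ell_f$ the weight $\sum_f\ell_f+R/\Lambda$, where $R$ is defined as follows.

- If $\Lambda=H+h$, let $R=\sum_{\{f,f'\}}\min\{\ell_f,\ell_{f'}\}$, summed over pairs of distinct edges.
- Otherwise, let $R=\sum_f\chi(\ell_f)$, where $\chi(x)=x\ln(2eP/x)$ and $\chi(0)=0$. On $[0,2P]$, the function $\chi$ is increasing, concave and subadditive.

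*Deletion.* Deleting a point replaces two edges $\ell_1\ge\ell_2$ by one edge of length at most $\ell_1+\ell_2$. We claim that this reduces $R$ by at least $\ell_2$.

In the first case, $\min\{\cdot,\ell_f\}$ is nondecreasing and subadditive for every other edge $f$, and the term $\min\{\ell_1,\ell_2\}$ disappears. In the second case, concavity gives
$$\chi(\ell_1)+\chi(\ell_2)-\chi(\ell_1+\ell_2)\ge2\chi(\ell_2)-\chi(2\ell_2)=2\ell_2\ln2\ge\ell_2.$$
By Lemma 1, deleting a point $v$ with tour neighbors $x,y$ reduces the weight by at least $\operatorname{dist}(v,[x,y])/K$.

*Insertion.* Take a tour with $H+h$ edges and insert $w_s$ next to a point at distance $o_s$ from it. This creates an edge of length $o_s$ and lengthens another edge by at most $o_s$.

In the first case, the weight rises by at most $4o_s$. In the second case, it rises by at most $2o_s+2\chi(o_s)/\Lambda$, and Jensen's inequality gives $\sum_s\chi(o_s)\le S\chi(P/S)=P\Lambda$. In both cases, these bounds sum to at most $4P$ over all sessions. Inserting a duplicate next to an existing point costs nothing.

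*Potential.* Let $\Psi\ge0$ be the least weight of a tour through all vectors currently held by the server and the benchmark. Initially $\Psi=0$.

In the first move, we insert $w_s$ next to the slot used by the benchmark. These moves raise $\Psi$ by at most $4P$ in total. The second move inserts duplicates of $w_s$ and deletes old slots, so it does not raise $\Psi$.

Before the third move, fix an optimal tour. At most $2h$ of the $H+1$ candidates are adjacent to a benchmark slot. Every other candidate $v_i$ has two candidates as neighbors, so evicting it lowers $\Psi$ by at least $r_i/K$. No eviction raises $\Psi$. When $\delta_s>0$, candidate $v_i$ is evicted with probability $\delta_s/r_i$. The conditional expected decrease of $\Psi$ is thus at least $(H+1-2h)\delta_s/K$. Summing over $s$ proves the lemma. ∎

Let $u$ be the slot used by the benchmark in session $s$. Let $\Delta_s\ge0$ be the amount by which the first move reduces the distance from $u$ to the server's hull.

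**Lemma 3 (Forgetting).** $\mathbb E\sum_s\Delta_s\le h\,\mathbb E\sum_s\delta_s$.

*Proof.* Let $\Phi\ge0$ be the sum of the distances from the $h$ benchmark slots to the server's hull. Initially $\Phi=0$. The first move lowers $\Phi$ by at least $\Delta_s$. The second does not raise it, because $w_s$ is in the hull.

For the third move, fix a slot and let $\sum_i\lambda_iv_i$ be its nearest point in the hull. If $v_i$ is evicted, replace $v_i$ in this combination by its nearest point in the hull of the other candidates. The combination moves by $\lambda_ir_i$. When $\delta_s>0$, the expected movement is $\sum_i(\delta_s/r_i)\lambda_ir_i=\delta_s$. When $\delta_s=0$, the hull is unchanged. Hence $\Phi$ rises by at most $h\delta_s$ in conditional expectation. Summing over $s$ proves the lemma. ∎

**Lemma 4 (One Session).** *In every norm, $a_s\le2o_s+\Delta_s$. In a Hilbert space,*
$$a_s\le o_s+\Delta_s+o_s^{1/3}\Delta_s^{2/3}.$$

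*Proof.* Drop the subscript $s$. Let $x$ be the point of the old hull nearest to $u$. Put $D=\|u-x\|$ and $t=\operatorname{dist}(u,[x,w])$. The segment $[x,w]$ lies in the new hull, so $D\le t+\Delta$. Also $t\le o$. Thus $a\le\|x-w\|\le D+o\le2o+\Delta$. This also proves the second claim when $o=0$.

In a Hilbert space with $o>0$, let $y$ be the projection of $u$ onto $[x,w]$. The projection inequality gives $\|x-y\|^2\le D^2-t^2\le\Delta^2+2t\Delta$ and $\|y-w\|^2\le o^2-t^2$. Therefore
$$a\le\Delta+\sqrt{2t\Delta}+o-\frac{t^2}{2o}.$$
The maximum of $\sqrt{2t\Delta}-t^2/(2o)$ over $t\ge0$ occurs at $t^3=o^2\Delta/2$. It equals $\frac32\,2^{-2/3}o^{1/3}\Delta^{2/3}\le o^{1/3}\Delta^{2/3}$. ∎

Lemmas 2 and 3 give $\mathbb E\sum_s\Delta_s\le4hKP/(H+1-2h)$. Theorem 4(a) now follows from the first part of Lemma 4.

In a Hilbert space this bound equals $\theta P$. Hölder's inequality gives $\mathbb E\sum_so_s^{1/3}\Delta_s^{2/3}\le P^{1/3}(\theta P)^{2/3}$. The second part of Lemma 4 then yields (1). ∎

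## Appendix B. Proof of Theorem 2

We construct a random sequence on which every server satisfies $\mathbb E\,\mathrm{ALG}\ge\rho\,\mathbb E\,\mathrm{OPT}>0$. This excludes every ratio below $\rho$.

### Step 1. A drifting population with random returns

Fix $h\ge2$, positive integers $k,N,m$ with $kN\ge h$, and a noise level $\sigma\ge0$. Set
$$n=4k2^N,\qquad c_0=10^{-6},\qquad Q=\frac{c_0(h-1)}k,\qquad\omega=(4ec_0)^{h-1}.$$
Let $p(0)=w_0=0,\ p(1),\dots,p(n)$ be a path with steps of norm at most one.

A *dyadic interval* is an interval $[i2^j,(i+1)2^j]\subseteq[0,n]$ with integers $i\ge0$ and $1\le j\le N$. Its *marked points* are its endpoints and its midpoint. For $t>n/2$, let $\mathcal I_t$ contain, for each $j$, the last $k$ dyadic intervals of length $2^j$ that end by time $t$. Thus $|\mathcal I_t|=kN$, and each $I\in\mathcal I_t$ lies in the *window* $[t-2k|I|,t]$.

Present $p(1),\dots,p(n)$ in order. After presenting $p(t)$ for $t>n/2$, independently select at most one interval of $\mathcal I_t$, choosing $I$ with probability $Q/(kN|I|)$. These probabilities sum to at most $Q/N\le1$.

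If $I$ is selected, a *return* occurs. Choose a marked point $y$ of $I$ uniformly, and present $m$ sessions with models
$$p(y)+\sigma|I|\,b.$$
Here $b$ is a fresh unit vector in each session, orthogonal to the path and to all earlier such vectors. We use $\sigma>0$ only in Euclidean space. At the end, repeat the last model as often as needed to reach the horizon. The benchmark pays nothing for these repetitions.

By construction, a quantity equal to $x|I|$ at every return has expected total $\frac n2Qx$.

**Lemma 5.** $\mathbb E\,\mathrm{OPT}\le n+\frac n2Qm(\sigma+2k\omega)$.

*Proof.* One slot follows the path, at total cost at most $n$. Call a return *accepted* if its window meets the windows of at most $h-2$ other returns whose intervals are at least as long.

Each time lies in at most $h-1$ accepted windows, as one sees by considering the shortest of them. Interval graphs can be colored with as many colors as their largest clique. We can therefore assign the accepted returns to the other $h-1$ slots, with disjoint windows in each slot. The assigned slot saves $p(y)$ when it appears, so an accepted return costs at most $m\sigma|I|$. Any other return is served from $p(t)$, at an extra cost of at most $2km|I|$.

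Condition on a return at time $t$ with $|I|=2^j$. For each $j'\ge j$, at most $4k2^{j'}$ other times can produce an intersecting window at scale $j'$. Each does so with probability $Q/(N2^{j'})$. The number of competing returns is thus a sum of independent indicators, one for each time, with mean at most $4kQ=4c_0(h-1)$. It reaches $h-1$ with probability at most $(4c_0(h-1))^{h-1}/(h-1)!\le\omega$. ∎

Since $2kQ\omega\le1$, the choice $m=1$, $\sigma=0$ gives
$$\mathbb E\,\mathrm{OPT}\le3n/2.\tag{3}$$

### Step 2. The path

The hypotheses imply $h\ge4$ and $H\ge16$. Choose
$$N=\min\{H,\lfloor\tfrac18\log_2S\rfloor\},\qquad k=\lceil4H/N\rceil\le5H/N.$$
We will take $m\le H$. The number of sessions before padding is then at most $nH\le20H^22^N\le S$.

Let $T_I(t)=\operatorname{dist}(t,\mathbb R\setminus I)$ be the tent function of $I$. With orthonormal vectors $b_0$ and $b_I$, one for each dyadic interval, define
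$$p(t)=\frac t{\sqrt2}\,b_0+\frac1{\sqrt{2N}}\sum_IT_I(t)\,b_I.$$
Together with the noise vectors, this uses at most $S$ dimensions.

Every step $d_t=p(t)-p(t-1)$ has norm one, and any two steps have nonnegative inner product. Hence $\langle p(t)-w,d_t\rangle\ge1$ for every model $w$ presented before $p(t)$, and for $w_0$. The server therefore pays at least one in each path session.

Now fix the library just after $p(t)$, where $t>n/2$, and let $V$ be its linear span. It is independent of the selection at time $t$. The squared norms of the projections of the $b_I$ onto $V$ sum to at most $H$. Since $|\mathcal I_t|\ge4H$, at least half of the intervals in $\mathcal I_t$ satisfy $\operatorname{dist}(b_I,V)\ge1/\sqrt2$.

For $I=[y_-,y_+]$ with midpoint $y_I$,
$$p(y_I)-\frac{p(y_-)+p(y_+)}2=\frac{|I|}{2\sqrt{2N}}\,b_I.$$
Indeed, every other tent is either affine on $I$ or zero at all three marked points. Put $\sigma_0=1/(8\sqrt N)$. For at least half of the intervals, at least one marked point $y$ must then satisfy
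$$\operatorname{dist}(p(y),V)\ge\sigma_0|I|.\tag{4}$$
Call a return satisfying (4) *missed*. A nonnegative quantity that is at least $x|I|$ at every missed return has expected total at least $\frac n2Qx/6$.

### Step 3. Noise prolongs the cost of a missed return

Take $\sigma=\sqrt m\,\sigma_0$. For a given return, write $D=\sigma_0|I|$ and $o=\sqrt m\,D$. Each of its sessions costs the server at least $o$, because its noise direction is new.

Suppose the return is missed. During it, every available warm start has the form
$$x=(1-\lambda)v+\lambda p(y)+o\sum_l\lambda_lb_l.$$
Here $v\in V$, the $b_l$ are the fewer than $m$ noise vectors already used in this return, and $\lambda=\sum_l\lambda_l\le1$ with $\lambda_l\ge0$. Orthogonality and (4) give
$$\|x-p(y)\|^2\ge(1-\lambda)^2D^2+\lambda^2o^2/m\ge D^2/2.$$
Each session thus costs at least $\sqrt{o^2+D^2/2}\ge o+D^2/(5o)$, where we used $D\le o$. The whole return costs at least $\sigma|I|(m+1/5)$. Adding the path sessions and all returns,
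$$\mathbb E\,\mathrm{ALG}\ge n+\frac n2Q\sigma\Big(m+\frac1{30}\Big).\tag{5}$$

### Step 4. Choice of parameters

Since $H\le2^h\le4^{h-1}$, we have $\omega\le38400^{-(h-1)}\le1/(4800H^{3/2})$. Using $k\sqrt N\le5H$ and $m\le H$, we obtain
$$2km\omega\le\sqrt m\,\sigma_0/60.\tag{6}$$
Let $\eta_N=h\sqrt N/H$ and $\xi=Q\sigma_0$. Then $\eta_N=\Theta(\eta)$ and $c_0\eta_N/80\le\xi\le\eta_N$.

*Case $\eta_N\le1$.* Take $m=\lceil\eta_N^{-2/3}\rceil\le H$ and $\sigma=\sqrt m\,\sigma_0$. Then $\xi m^{3/2}\le3$. Lemma 5 and (6) give
$$\mathbb E\,\mathrm{OPT}\le n+\frac n2\,\xi\sqrt m\Big(m+\frac1{60}\Big)\le3n.$$
Comparing with (5), the ratio is at least $1+\xi\sqrt m/360=1+\Omega(\eta_N^{2/3})$.

*Case $\eta_N>1$.* Take $m=1$ and $\sigma=0$. Step 2 gives $\mathbb E\,\mathrm{ALG}\ge n+n\xi/12$. Lemma 5 and (6) give $\mathbb E\,\mathrm{OPT}\le n+n\xi/120$. By (3), the ratio is at least $1+\xi/20=1+\Omega(\eta_N)$. ∎

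## Appendix C. Proof of Theorem 3

We construct a map $J$ from $\mathbb R^M$ into a Hilbert space such that, for all points $x,y,w$ and every finite nonempty set $\mathcal L$,
$$\|J(x)-J(y)\|\le\sqrt2\,\phi(\|x-y\|),\tag{7}$$
$$\phi\big(\operatorname{dist}(w,\operatorname{conv}\mathcal L)\big)\le\sqrt3\,\operatorname{dist}\big(J(w),\operatorname{conv}J(\mathcal L)\big).\tag{8}$$
Algorithm 1 keeps only actual session models, so we can run its eviction rule on the sequence $J(w_s)$. Theorem 1, together with (7) and (8), then proves the claim.

The function $g(t)=\phi(\sqrt t)^2$ is nondecreasing, and $g(t)/t$ is nonincreasing. Hence $\bar g(t)=\inf_{\tau>0}g(\tau)(1+t/\tau)$ is concave and nondecreasing, with $g\le\bar g\le2g$. It vanishes continuously at zero, so it has the standard representation
$$\bar g(t)=\alpha t+\int_0^\infty\min\{1,t/\tau\}\,d\nu(\tau)$$
with $\alpha\ge0$ and a nonnegative measure $\nu$.

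The Gaussian kernels $k_\tau(x,y)=\exp(-\|x-y\|^2/\tau)$ are positive semidefinite. So is the finite-valued kernel
$$\alpha\langle x,y\rangle+\frac12\int\big(k_\tau(x,y)-k_\tau(x,0)-k_\tau(0,y)+1\big)\,d\nu(\tau).$$
Let $J$ be its feature map. Whenever $\sum_ic_i=0$,
$$\Big\|\sum_ic_iJ(x_i)\Big\|^2=\alpha\Big\|\sum_ic_ix_i\Big\|^2+\frac12\int\sum_{i,j}c_ic_jk_\tau(x_i,x_j)\,d\nu(\tau).\tag{9}$$
Inequality (7) follows from (9) and $1-e^{-z}\le\min\{1,z\}$.

For (8), note that (9) is translation invariant, so we may take $w=0$. Let $D=\operatorname{dist}(0,\operatorname{conv}\mathcal L)$. Apply (9) to $J(0)-\sum_{v\in\mathcal L}\lambda_vJ(v)$ with arbitrary convex weights $\lambda_v$. The first term is at least $\alpha D^2$. For the second term, expand
$$k_\tau(x,y)=e^{-\|x\|^2/\tau}e^{-\|y\|^2/\tau}\sum_{l\ge0}\frac{(2\langle x,y\rangle/\tau)^l}{l!}.$$
Every summand is positive semidefinite, so keeping only $l=0,1$ gives a lower bound. Put $Z=\sum_v\lambda_ve^{-\|v\|^2/\tau}$ and $z=D^2/\tau$. The vector $Z^{-1}\sum_v\lambda_ve^{-\|v\|^2/\tau}v$ lies in $\operatorname{conv}\mathcal L$, so its norm is at least $D$. The double sum in (9) is therefore at least
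$$(1-Z)^2+2zZ^2\ge\frac{2z}{1+2z}\ge\frac23\min\{1,z\}.$$
Thus (9) is at least $\bar g(D^2)/3\ge\phi(D)^2/3$, which proves (8). ∎

## Appendix D. Proof of Theorem 4(b)

Use the construction in Step 1 of Appendix B with $k=m=1$, $\sigma=0$ and $N=\max\{2\cdot18^H,h\}$. Then $Q=c_0(h-1)$, and (3) holds.

It suffices to find a path with the following property. For every library and every $t>n/2$, at least half of the intervals $I\in\mathcal I_t$ have a marked point $y$ such that $p(y)$ costs the server at least $|I|/64$. This gives $\mathbb E\,\mathrm{ALG}\ge\frac n2Q/384$, and hence ratio $\Omega(h)$.

*Spaces that are not superreflexive.* We use James's theorem [14]. If $X$ is not superreflexive, then for every $n$ there are vectors $x_1,\dots,x_n$ and linear functionals $f_1,\dots,f_n$, all of norm at most one, such that $f_l(x_i)=1/2$ for $l\le i$ and $f_l(x_i)=0$ for $l>i$.

Let $p(t)=\sum_{i\le t}x_i$. For a dyadic interval $I=[y_-,y_+]$ with midpoint $y_I$, put
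$$z_I=\frac{p(y_-)+p(y_+)-2p(y_I)}{|I|}.$$
Then $\|z_I\|\le1$, and $f_{y+1}(z_I)=T_I(y)/(2|I|)$ for integers $0\le y<n$. If $I'\ne I$ and $|I'|\le|I|$, then $T_{I'}(y_I)=0$. Applying $f_{y_I+1}$ shows that $\|z_I-z_{I'}\|\ge1/4$.

Let $V$ be the span of the library. For each $z_I$ at distance less than $1/16$ from $V$, choose a point of $V$ within that distance. The balls of radius $1/16$ in $V$ around these points are disjoint, and they lie in the ball of radius $18/16$. Comparing volumes shows that there are at most $18^H$ such intervals.

Every other interval satisfies $\operatorname{dist}(z_I,V)\ge1/16$. One of its marked points therefore has $\operatorname{dist}(p(y),V)\ge|I|/64$, as required.

*The real line without averaging.* Let $p(t)=t$. If a stored point $x$ is within $|I|/4$ of the midpoint of $I\in\mathcal I_t$, then $|I|/4\le t-x\le2|I|$. For a given $x$, this holds at no more than four scales. All but $4H\le N/2$ of the intervals therefore have a midpoint that costs at least $|I|/4$. ∎
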